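# Reduced-rank modeling of mixed and incomplete outcomes with collinear control variables

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62J12, 62C20

*Keywords:* Generalized linear model; Interactive fixed effects; Minimax rate; Missing data; Multivariate regression

## Abstract

Reduced-rank models are often fitted together with control variables that differ across outcomes, such as baseline measurements. These controls can be nearly collinear with the latent factors. We construct a polynomial-time estimator of the matrix of outcome means whose guarantee requires no condition on collinearity, incoherence or factor strength. We assume independent sub-exponential outcomes with bounded means, known links with slopes bounded above and below, and observation probabilities of a common order.

The prediction error is minimax up to logarithmic factors in three situations. In the first, each outcome has its own controls, and either their number or the rank is bounded. In the second, the control effects range over an arbitrary linear space of small dimension, and the rank is unrestricted. In the third, that space is arbitrary and of any dimension, and the low-rank component has rank one and polynomially bounded norm; here even deciding whether the model fits exactly is NP-hard. For an $n\times n$ outcome matrix with rank one and one control per outcome, nuclear norm penalization can have mean squared error of order at least $n^{-1/2}$ under every tuning, whereas our estimator achieves $n^{-1}$ up to logarithms. Large unstructured control spaces at rank two or more remain open.

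## 1. Introduction

Consider a study of aging in which memory scores, indicators of disability and counts of hospital visits are predicted from a large set of subject characteristics. A reduced-rank model lets these outcomes share a few latent health factors. It is also customary to adjust each outcome for its own value at baseline. The baseline values reflect the same latent factors, so the control variables nearly reproduce the low-rank component that the model is meant to learn. Similar overlap occurs when regressors and outcomes in a panel respond to common shocks.

Controls that are common to all outcomes cause no difficulty in the linear model, because projecting them out preserves low rank. Reduced-rank regression [1] is then solved by a singular value decomposition, and Bunea et al. [5] obtained an oracle inequality that holds for every design. Luo et al. [18] extended the model to incomplete outcomes of mixed types, again with common controls. Their error bound concerns a global minimizer of a rank-penalized likelihood, and their algorithm is shown to decrease that criterion. Later work on mixed-type matrices gives entrywise guarantees [7,13], and convex penalties have been used to add covariates to incomplete low-rank models [10,21].

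Once the controls vary with the outcome, projecting them out destroys the low rank. In econometrics this is the model with interactive fixed effects [2,20]. Its least squares criterion is nonconvex, and nuclear norm relaxations have been studied in [8,19]. This literature aims at the slopes. It therefore assumes in some form that the factors cannot absorb the regressors, even when the factors are allowed to be weak [24].

Prediction does not require separating the two components, so collinearity is no statistical obstacle to it. It might still be a computational one. In sparse regression there is evidence that ill-conditioned designs prevent efficient estimators from predicting at the optimal rate [4,23], although a few bad directions can be handled [16]. We ask whether collinear controls create such a barrier in reduced-rank regression. Our contributions are as follows.

(i) For outcome-specific controls, we give a polynomial-time estimator that satisfies an oracle inequality for every design. It is minimax up to logarithms when the rank or the number of specific controls per outcome is bounded. To our knowledge, no efficient estimator was previously known to achieve this without a non-collinearity condition.

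(ii) The same estimator accepts an arbitrary linear space of control effects. It is minimax up to logarithms at every rank when this space is small. At rank one it is minimax up to logarithms whatever the space, provided that the low-rank component has polynomially bounded norm.

(iii) We show that nuclear norm penalization with unpenalized controls can lose a polynomial factor, however it is tuned.

The upper bounds hold for mixed and incomplete outcomes under Conditions 1–3 below, and they allow misspecification. They concern the fitted means on the given design; the coefficients need not be identified.

Section 2 sets up the model and Section 3 states the error bounds. Section 4 describes the estimator and credits the ideas on which it draws. Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Reduced-rank regression with general controls

There are $n$ subjects and $q$ outcomes, with $nq\ge2$. Outcome $y_{ik}$ is observed when $\omega_{ik}=1$. The target is $\mathbf M^*=(\mu^*_{ik})$, where $\mu^*_{ik}=\mathrm E(y_{ik}\mid\omega_{ik}=1)$. This is the ordinary mean when $\omega_{ik}$ and $y_{ik}$ are independent.

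Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top\in\mathbb R^{n\times p}$ be a fixed design with column space $\mathcal X$ and rank $d\ge1$. Let $\mathcal H\subset\mathbb R^{n\times q}$ be a known linear space of dimension $D$, which we call the *control space*. Given links $g_k$ and offsets $\mathbf O=(o_{ik})$, the model is

$$
g_k(\mu_{ik})=o_{ik}+h_{ik}+\mathbf x_i^\top\mathbf c_k,\qquad \mathbf H=(h_{ik})\in\mathcal H,\qquad \operatorname{rank}(\mathbf C)\le r, \tag{1}
$$

where $\mathbf C=(\mathbf c_1,\dots,\mathbf c_q)$. We abbreviate this as $g(\mathbf M)=\mathbf O+\mathbf H+\mathbf{XC}$. The leading example is

$$
h_{ik}=\mathbf z_i^\top\boldsymbol\beta_k+\mathbf w_{ik}^\top\boldsymbol\gamma_k, \tag{2}
$$

with $p_z$ common controls $\mathbf z_i$, including the intercept, and $p_w$ outcome-specific controls $\mathbf w_{ik}$. The case $p_w=0$ is the mean model of [18]. Taking $\mathbf X=\mathbf I_n$ gives interactive fixed effects with heterogeneous slopes. Other choices of $\mathcal H$ describe slopes shared by all outcomes, slopes that vary additively over subjects and outcomes, or fixed effects for any grouping of the cells $(i,k)$.

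Fitting (1) exactly is hard even for $r=1$. Given positive integers $\mathbf a=(a_1,\dots,a_n)^\top$, consider the symmetric matrices $\mathbf N$ with unit diagonal and $\mathbf a^\top\mathbf N\mathbf a=0$. Write this affine space as $\mathbf Y+\mathcal H$. Then $\mathbf Y$ is a rank-one matrix plus an element of $\mathcal H$ exactly when $\mathbf a^\top\mathbf u=0$ for some $\mathbf u\in\{-1,1\}^n$. This is the NP-complete partition problem. Our estimator avoids the difficulty by returning fitted means that need not have the form (1).

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\|\cdot\|$ for the Euclidean norm of a vector or array. The orthogonal projector onto a subspace $\mathcal V$ is $\mathcal P_{\mathcal V}$, and $\mathcal P^\perp_{\mathcal V}=\mathbf I-\mathcal P_{\mathcal V}$.

## 3. Non-asymptotic analysis

**Condition 1.** *All $\mu^*_{ik}$ lie in $[0,1]$. The links $g_k:\mathbb R\to\mathbb R$ are known, and for a known $\kappa\ge1$,*

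$$
\kappa^{-1}\le\frac{g_k(a)-g_k(b)}{a-b}\le1\qquad(a\ne b).
$$

**Condition 2.** *The pairs $(\omega_{ik},y_{ik})$ are independent, and $\mathrm E\{\exp(|y_{ik}-\mu^*_{ik}|)\mid\omega_{ik}=1\}\le3$.*

**Condition 3.** *For known $\pi\in(0,1]$ and $\nu\ge1$, the unknown probabilities $\pi_{ik}=\Pr(\omega_{ik}=1)$ lie in $[\pi/\nu,\pi]$.*

**Remark 1.** The numerical constants are normalizations. An outcome can be shifted and rescaled, and its link can be extended linearly beyond the range of its means. The $k$th equation in (1) can be multiplied by a constant without changing the form of the model. Hence the bounded-parameter exponential family setting of [18] satisfies Conditions 1 and 2, with $\kappa$ equal to the ratio of its two curvature bounds. Only an upper bound on the dispersions is needed. Condition 3 is more restrictive than the sampling condition of [18], which bounds only row and column totals from above.

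Put $s=\pi nq$, the order of the number of observed entries, and $L=\lceil\log_2(nq)\rceil$. The symbol $\lesssim$ hides constants that depend only on $\kappa$ and $\nu$.

**Theorem 1.** *Suppose that Conditions 1–3 hold. The estimator $\widehat{\mathbf M}$ of Algorithm 1 is computed in time polynomial in $n$, $p$, $q$ and $\kappa\nu$. For every $r\ge1$ and every matrix $\mathbf M^\circ$ of the form (1),*

$$
\frac{\mathrm E\|\widehat{\mathbf M}-\mathbf M^*\|_F^2}{nq}\lesssim\frac{\|\mathbf M^\circ-\mathbf M^*\|_F^2}{nq}+\frac{L^4B}{s}, \tag{3}
$$

*where $B$ may be any of the following.*

(a) *$B=L^2r(d+q+qp_w)+qp_z$, if the elements of $\mathcal H$ have the form (2).*

(b) *$B=r(d+q)+r^2D^2$, for every $\mathcal H$.*

(c) *$B=L^3(d+q+D)$, for every $\mathcal H$, if $r=1$ and the low-rank component of $\mathbf M^\circ$ satisfies $\|\mathbf{XC}\|_F\le(nq)^2$.*

The algorithm does not use $r$. The bound depends on $\mathbf X$ and $\mathcal H$ only through their dimensions, so the controls may lie arbitrarily close to the latent factors. Since each link is 1-Lipschitz, (3) also bounds the error of $g(\widehat{\mathbf M})$ on the scale of the natural parameters.

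For a correctly specified model with $p_w=0$, part (a) gives the rate $\{r(d+q)+qp_z\}/s$ up to logarithms. The bound of [18] for the global minimizer is the larger of $s^{-1/2}$ and $(r+p_z)(n\vee q)/s$, again up to logarithms.

The next result gives the minimax benchmark and a lower bound for the standard convex relaxation.

**Theorem 2.** (a) *Let $1\le r\le d\le n$, $r\le q$, $1\le D\le nq$ and $0<\pi\le1$. There are a design of rank $d$ and a control space of dimension $D$ on which every estimator satisfies*

$$
\sup\frac{\mathrm E\|\widehat{\mathbf M}-\mathbf M^*\|_F^2}{nq}\ge c\min\left\{1,\frac{r(d+q)+D}{s}\right\},
$$

*where $c>0$ is numerical. The supremum is over Bernoulli models (1) with identity links, $\pi_{ik}=\pi$ and $\|\mathbf{XC}\|_F\le\sqrt{nq}$. If $D=q(p_z+p_w)$, the control space can be taken of the form (2).*

(b) *Let $n=q$ be a power of two, $\mathbf X=\mathbf I_n$ and $\pi=1$. There is a model (1)–(2) with $r=p_w=1$, $p_z=0$, identity links and standard normal errors that has the following property. With probability tending to one as $n\to\infty$, for all $\zeta\ge0$, every minimizer of*

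$$
\tfrac12\|\mathbf Y-\mathbf O-\mathbf H-\mathbf C\|_F^2+\zeta\|\mathbf C\|_*,\qquad\mathbf H\in\mathcal H,
$$

*satisfies $n^{-2}\|\mathbf O+\widehat{\mathbf H}+\widehat{\mathbf C}-\mathbf M^*\|_F^2\ge n^{-1/2}/100$. The model satisfies Conditions 1–3 for $n\ge16$.*

Throughout, "minimax" refers to the worst case over designs of the given dimensions. Up to logarithms, the three parts of Theorem 1 compare with the minimax rate as follows.

- Part (a) exceeds it by a factor of at most $1+\min(r,p_w)$.
- Part (b) attains it when $rD^2\le d+q$.
- Part (c) attains it for every $D$.

In the model of Theorem 2(b), our estimator has mean squared error $O(L^6/n)$.

## 4. Computation

The estimator repeatedly corrects a current fit $\mathbf M\in[0,1]^{n\times q}$. Enlarge the control space to

$$
\mathcal K=\mathcal H+\operatorname{span}\{g(\mathbf M)-\mathbf O\}.
$$

If $\mathbf M^\circ$ has the form (1), then

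$$
\boldsymbol\Delta:=g(\mathbf M^\circ)-g(\mathbf M)=\mathbf N-\mathbf F,\qquad\mathbf N=\mathbf{XC},\quad\mathbf F\in\mathcal K. \tag{4}
$$

Monotonicity of the links makes $\boldsymbol\Delta$ positively correlated with $\mathbf M^\circ-\mathbf M$, as in [15]. The difficulty is that $\mathbf N$ and $\mathbf F$ can be far larger than their difference. We need computable constraints on the noise that bound its inner product with $\boldsymbol\Delta$ in terms of $\|\boldsymbol\Delta\|_F$ alone.

### 4.1. Tests

A *test* is a matrix-valued linear map $\mathcal T(\mathbf E)=\sum_{i,k}e_{ik}\mathbf A_{ik}$ on $\mathbb R^{n\times q}$ such that $\|\mathcal T(\mathbf E)\|_2\le\|\mathbf E\|_F$. Its *size* is

$$
v(\mathcal T)=\max\Big\{1,\ \Big\|\sum\mathbf A_{ik}\mathbf A_{ik}^\top\Big\|_2,\ \Big\|\sum\mathbf A_{ik}^\top\mathbf A_{ik}\Big\|_2,\ \Big(\sum\|\mathbf A_{ik}\|_2^2\Big)^{1/2}\Big\}.
$$

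Outputs are written in orthonormal bases. We use two basic kinds of test, whose sizes follow directly from the definition.

- The *vector test* of $\mathcal V\subset\mathbb R^{n\times q}$ returns the coordinate vector of $\mathcal P_{\mathcal V}\mathbf E$. Its size is at most $1\vee\dim\mathcal V$.
- The *matrix test* of $\mathcal Y\subset\mathbb R^n$ with orthogonal projectors $\mathbf Q_1,\dots,\mathbf Q_q$ returns $\mathcal P_{\mathcal Y}(\mathbf Q_1\mathbf e_1,\dots,\mathbf Q_q\mathbf e_q)$, where $\mathbf e_k$ is the $k$th column of $\mathbf E$. Its size is at most $\dim\mathcal Y+q$. Unless stated otherwise, $\mathbf Q_k=\mathbf I$.

Three families of tests are built from $\mathcal K$, one for each part of Theorem 1.

*Family (a).* Let $\mathcal K_k\subset\mathbb R^n$ consist of the $k$th columns of the elements of $\mathcal K$. For $l=0,\dots,L$, independently draw a set $J_l$ that contains each outcome independently with probability $\rho_l=2^{l-L}$. Put $\mathcal A_l=\sum_{j\in J_l}\mathcal K_j$ and $\mathbf Q_{lk}=\mathcal P^\perp_{\mathcal A_l+\mathcal K_k}$. For each $l$ and $k$, include the vector test of the matrices whose $k$th column lies in $\mathcal A_l+\mathcal K_k$ and whose other columns vanish. For each $l$, include the matrix test of $\mathcal P^\perp_{\mathcal A_l}\mathcal X$ with projectors $\mathbf Q_{l1},\dots,\mathbf Q_{lq}$.

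*Family (b).* For each $m=1,\dots,n\wedge q$, draw standard Gaussian matrices $\boldsymbol\Xi\in\mathbb R^{q\times(2m+1)}$ and $\boldsymbol\Xi'\in\mathbb R^{n\times(2m+1)}$. Let $\mathcal A$ and $\mathcal A'$ be spanned by the columns of $\mathbf F\boldsymbol\Xi$ and $\mathbf F^\top\boldsymbol\Xi'$, respectively, over all $\mathbf F\in\mathcal K$. Include the vector test of $\mathcal K+\mathcal A\otimes\mathcal A'$ and the matrix test of $\mathcal P_{\mathcal A}\mathcal X+\mathcal P_{\mathcal A}^\perp\mathcal X$.

*Family (c).* For $\mathbf x\in\mathbb R^n$ and $\mathbf E\in\mathbb R^{n\times q}$, define the array

$$
(\mathbf x\wedge\mathbf E)_{ii'k}=(x_ie_{i'k}-x_{i'}e_{ik})/\sqrt2 .
$$

Include the matrix test of $\mathcal X$ and the vector test of $\mathcal P^\perp_{\mathcal X}\mathcal K$. The other tests are built in stages. A stage starts from a subspace $\mathcal V_0\subset\mathcal X$, initially $\mathcal X$ itself. For $j=0,\dots,2L-1$, define

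$$
\mathcal Z_j=\operatorname{span}\{\mathbf x\wedge\mathcal P_{\mathcal V_j}\mathbf F:\mathbf x\in\mathcal V_j,\ \mathbf F\in\mathcal K\},\qquad
b_j(\mathbf x)=\sum_{i,k}\|\mathcal P_{\mathcal Z_j}(\mathbf x\wedge\mathbf 1_{ik})\|^2,
$$

where $\mathbf 1_{ik}$ is the matrix unit at $(i,k)$. Regard $b_j$ as a quadratic form on $\mathcal V_j$, and let $\mathcal V_{j+1}$ be the span of its eigenvectors with eigenvalue at most $8L(D+1)$.

With $\mathbf P=\mathcal P_{\mathcal V_{2L}}$, include the vector test of $\mathbf P\mathcal K$. For each $j<2L$, also include the test $\mathcal T_j$ whose value at $\mathbf E$ is the linear map

$$
\mathcal V_{j+1}\to\mathcal Z_j,\qquad\mathbf x\mapsto\mathcal P_{\mathcal Z_j}(\mathbf x\wedge\mathbf P\mathbf E). \tag{5}
$$

The next stage starts from the orthogonal complement of $\mathcal V_{2L}$ in $\mathcal V_0$. We stop when this complement is zero.

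Using other outcomes' regressors as proxies for the factors is in the spirit of Pesaran [20]. The analysis of family (a) adapts the leave-one-out leverage count of Cohen et al. [9], and that of family (b) uses the Gaussian range finder of Halko et al. [12]. Family (c) linearizes the identity $\mathbf u\wedge\mathbf u\mathbf v^\top=\mathbf 0$. This device underlies the support-minors method [3] for noiseless MinRank problems; see also [14] for generic subspaces. The nested subspaces $\mathcal V_j$ are what make it stable under noise for every subspace.

### 4.2. The algorithm

Each correction is the smallest matrix compatible with all the tests, as in the Dantzig selector [6]. Ordinary sample splitting would leave previously used entries uncontrolled, although they enter later tests. We therefore hide the folds behind random decoys, a randomization related to data fission [17].

Set

$$
\chi=3\kappa\nu,\qquad T=\lceil32\chi^2L\rceil,\qquad K=10L,\qquad\lambda=6KT/\sqrt\pi .
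$$

For a matrix $\mathbf R$, let $\mathbf R^{\mathcal T}$ be obtained by setting to zero the entries with $\|\mathbf A_{ik}\|_2^2>\pi v(\mathcal T)/K^2$.

---

**Algorithm 1.** Reduced-rank prediction with general controls

Draw independent folds $\tau_{ik}$ uniformly from $\{1,\dots,2T\}$, and set $\mathbf M^{(1)}=\mathbf 0$. For $t=1,\dots,T$:

1. Draw signs $\eta_{ik}^{(t)}$ independently as follows.
   - If $\tau_{ik}=t$, the sign is *genuine*. It is zero when $\omega_{ik}=0$. Otherwise it equals $\operatorname{sign}(y_{ik}-\mu^{(t)}_{ik})$ with probability $\min\{1,|y_{ik}-\mu^{(t)}_{ik}|/K\}$, and zero with the remaining probability.
   - If $\tau_{ik}\ne t$, the sign is a *decoy*. It equals $1$ and $-1$ with probability $2\pi/K$ each, and zero otherwise.
2. Put $\mathbf R=(KT/\pi)(\eta^{(t)}_{ik})$. Build families (a)–(c) from $\mathbf M^{(t)}$, using fresh randomness.
3. Let $\mathbf G$ minimize $\|\mathbf G\|_F$ over
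$$
\mathcal C_t=\big\{\mathbf G\in[-2,2]^{n\times q}:\|\mathcal T(\mathbf R^{\mathcal T}-\mathbf G)\|_2\le\lambda\sqrt{v(\mathcal T)}\ \text{ for all tests }\mathcal T\big\}.
$$
Take $\mathbf G=\mathbf 0$ if no feasible point is found.
4. Let $\mathbf M^{(t+1)}$ be $\mathbf M^{(t)}+\mathbf G$, clipped entrywise to $[0,1]$.

Return $\widehat{\mathbf M}=\mathbf M^{(T+1)}$.

---

The strength of the tests is measured by

$$
\Psi(\boldsymbol\Delta)=\sup\big\{\langle\mathbf E,\boldsymbol\Delta\rangle:\|\mathcal T(\mathbf E)\|_2\le\sqrt{v(\mathcal T)}\ \text{ for all tests }\mathcal T\big\}. \tag{6}
$$

**Theorem 3.** *Suppose that Conditions 1–3 hold. Fix $\mathbf M^\circ$ and $B'\ge1$. Assume that for every $\mathbf M\in[0,1]^{n\times q}$, the tests built from $\mathbf M$ satisfy*

$$
\mathrm E\,\Psi(\boldsymbol\Delta)\le\sqrt{B'}\,(\|\boldsymbol\Delta\|_F+1),\qquad\boldsymbol\Delta=g(\mathbf M^\circ)-g(\mathbf M). \tag{7}
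$$

*Then there are random weights $\alpha^{(t)}_{ik}\in[1/(3\nu),1]$ such that $V_t=\sum\alpha^{(t)}_{ik}(\mu^*_{ik}-\mu^{(t)}_{ik})^2$ satisfies*

$$
\mathrm EV_{t+1}\le(1+T^{-1})\{(1-c_0)\mathrm EV_t+c_0\epsilon_*^2+3\},\qquad t=1,\dots,T,
$$

*where $c_0=1/(32\chi^2)$ and $\epsilon_*=4\chi\|\mathbf M^\circ-\mathbf M^*\|_F+48\chi\lambda\sqrt{B'}$.*

## 5. Discussion

In the three situations of Theorem 1, overlap between controls and latent factors does not prevent efficient prediction at the stated rates. Algorithm 1 was designed to establish this fact. Its constants and logarithmic factors are large, and we make no claim about its numerical performance.

Two gaps remain. First, we do not know whether the factor $\min(r,p_w)$ in part (a) is necessary for efficient estimators. Second, we have not extended part (c) beyond rank one. For rank $r$, the vector $\mathbf u$ is naturally replaced by the exterior product of $r$ factors. The exceptional directions then form a subspace of an exterior power, and splitting $\mathbb R^n$ need not remove them. Whether the rate $(d+q+D)/s$ is attainable up to logarithms, in polynomial time, for every fixed rank and every control space is open.

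## Appendix A. Proof of Theorem 1

Throughout, $\boldsymbol\Delta=\mathbf N-\mathbf F$ is as in (4), with columns $\boldsymbol\delta_k=\mathbf n_k-\mathbf f_k$. We may assume that $r\le n\wedge q$. A set used as a subscript selects columns. We begin with two lemmas.

**Lemma A.1.** *Fix $U\subset\{1,\dots,q\}$. Let $J$ contain each outcome independently with probability $\rho>0$, and put $\mathcal A=\sum_{j\in J}\mathcal K_j$. There is a random set $S\subset U$ such that*

$$
\mathrm E|U\setminus S|\le2r/\rho,\qquad\mathrm E\|\mathcal P^\perp_{\mathcal A}\mathbf N_S\|_F^2\le4\|\boldsymbol\Delta\|_F^2 .
$$

**Proof.** For $I\subset U$, let $\boldsymbol\Pi^I$ be the orthogonal projector in $\mathbb R^I$ onto the row space of $\mathbf N_I$. Its trace is at most $r$. Since $\mathbf N_I\boldsymbol\Pi^I=\mathbf N_I$,

$$
(1-\Pi^I_{kk})\mathbf n_k=\sum_{j\in I\setminus\{k\}}\Pi^I_{jk}\mathbf n_j,\qquad k\in I.
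$$

Put $I_k=(J\cap U)\cup\{k\}$ and $S=\{k\in U:\Pi^{I_k}_{kk}\le1/2\}$. We have $\mathbf f_j\in\mathcal A$ for $j\in J$. Hence, for $k\in S$,

$$
\|\mathcal P^\perp_{\mathcal A}\mathbf n_k\|\le2\Big\|\sum_{j\in I_k\setminus\{k\}}\Pi^{I_k}_{jk}\boldsymbol\delta_j\Big\|. \tag{8}
$$

The set $I_k$ is independent of the event $k\in J$, and on that event it equals $I:=J\cap U$. Every function $\varphi\ge0$ therefore satisfies

$$
\mathrm E\sum_{k\in U}\varphi(k,I_k)=\rho^{-1}\,\mathrm E\sum_{k\in I}\varphi(k,I).
$$

At most $2r$ diagonal entries of $\boldsymbol\Pi^I$ exceed $1/2$, which proves the first claim.

For the second, take $\varphi$ to be the square of the right side of (8). The eigenvalues of $\boldsymbol\Pi^I-\operatorname{diag}\boldsymbol\Pi^I$ lie in $[-1,1]$, so

$$
\sum_{k\in I}\varphi(k,I)=4\|\boldsymbol\Delta_I(\boldsymbol\Pi^I-\operatorname{diag}\boldsymbol\Pi^I)\|_F^2\le4\|\boldsymbol\Delta_I\|_F^2 .
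$$

The last expression has expectation at most $4\rho\|\boldsymbol\Delta\|_F^2$. □

**Lemma A.2.** *In each case of Theorem 1, $\mathrm E\,\Psi(\boldsymbol\Delta)\le C\sqrt B\,(\|\boldsymbol\Delta\|_F+1)$ for a numerical constant $C$.*

**Proof.** Let $\mathbf E$ satisfy the constraints in (6). The bounds below do not depend on the choice of $\mathbf E$.

*Case (a).* Put $U_0=\{1,\dots,q\}$. For $l<L$, apply Lemma A.1 to $U_l$ and $J_l$, conditionally on $J_0,\dots,J_{l-1}$. Call the resulting set $S_l$, and put $U_{l+1}=U_l\setminus S_l$.

Finally let $S_L=U_L$. Since $J_L$ contains every outcome, $\|\mathcal P^\perp_{\mathcal A_L}\mathbf n_k\|\le\|\boldsymbol\delta_k\|$. The sets $S_l$ partition the outcomes, and for all $l$,

$$
\mathrm E|U_l|\le4r/\rho_l,\qquad\mathrm E\|\mathcal P^\perp_{\mathcal A_l}\mathbf N_{S_l}\|_F\le2\|\boldsymbol\Delta\|_F .
$$

For $l=0$, the first bound holds because $q\le2^L$. As $U_l$ and $J_l$ are independent, $\mathrm E(|S_l||J_l|)\le4rq$.

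The projector $\mathbf Q_{lk}$ annihilates both $\mathbf f_k$ and $\mathcal A_l$. For $k\in S_l$ we can thus write

$$
\boldsymbol\delta_k=(\mathbf I-\mathbf Q_{lk})\boldsymbol\delta_k+\mathbf Q_{lk}\mathcal P^\perp_{\mathcal A_l}\mathbf n_k .
$$

Under (2), $\dim(\mathcal A_l+\mathcal K_k)\le p_z+(|J_l|+1)(p_w+1)$. The matrix $\mathcal P^\perp_{\mathcal A_l}\mathbf N_{S_l}$ has rank at most $r$ and columns in $\mathcal P^\perp_{\mathcal A_l}\mathcal X$. Apply the vector tests and the Cauchy–Schwarz inequality to the first terms, and the matrix tests to the second. This gives

$$
\begin{aligned}
\langle\mathbf E,\boldsymbol\Delta\rangle\le{}&\Big\{qp_z+(p_w+1)\sum_l|S_l|(|J_l|+1)\Big\}^{1/2}\|\boldsymbol\Delta\|_F\\
&+\sqrt{r(d+q)}\sum_l\|\mathcal P^\perp_{\mathcal A_l}\mathbf N_{S_l}\|_F .
\end{aligned}
$$

Taking expectations and using Jensen's inequality proves the claim.

*Case (b).* Use the tests with $m=r$. Let the $r_0\le r$ columns of $\mathbf V$ be an orthonormal basis of the row space of $\mathbf N$, and let $\mathbf V_\perp$ complete it. The matrices $\boldsymbol\Xi_1=\mathbf V^\top\boldsymbol\Xi$ and $\boldsymbol\Xi_2=\mathbf V_\perp^\top\boldsymbol\Xi$ are independent and standard Gaussian. The mean of the inverse Wishart distribution gives $\mathrm E\|\boldsymbol\Xi_1^+\|_F^2=r_0/(2r-r_0)\le1$ for the pseudoinverse $\boldsymbol\Xi_1^+$.

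Almost surely $\mathbf N=\mathbf N\boldsymbol\Xi\boldsymbol\Xi_1^+\mathbf V^\top$, and the columns of $\mathbf F\boldsymbol\Xi$ lie in $\mathcal A$. Hence

$$
\mathrm E\|\mathcal P^\perp_{\mathcal A}\mathbf N\|_F^2\le\mathrm E\|\boldsymbol\Delta\boldsymbol\Xi\boldsymbol\Xi_1^+\|_F^2=\|\boldsymbol\Delta\mathbf V\|_F^2+\|\boldsymbol\Delta\mathbf V_\perp\|_F^2\,\mathrm E\|\boldsymbol\Xi_1^+\|_F^2\le\|\boldsymbol\Delta\|_F^2 .
$$

The same bound holds for $\mathbf N\mathcal P^\perp_{\mathcal A'}$. Now set

$$
\mathbf N'=\mathbf N-\mathcal P_{\mathcal A}\mathbf N\mathcal P_{\mathcal A'}=\mathcal P^\perp_{\mathcal A}\mathbf N+\mathcal P_{\mathcal A}\mathbf N\mathcal P^\perp_{\mathcal A'} .
$$

This matrix has rank at most $2r$ and columns in $\mathcal P_{\mathcal A}\mathcal X+\mathcal P^\perp_{\mathcal A}\mathcal X$, and $\mathrm E\|\mathbf N'\|_F^2\le2\|\boldsymbol\Delta\|_F^2$. The difference $\boldsymbol\Delta-\mathbf N'$ lies in $\mathcal K+\mathcal A\otimes\mathcal A'$, whose dimension is at most $10r^2(D+1)^2$. Therefore

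$$
\langle\mathbf E,\boldsymbol\Delta\rangle\le\sqrt{2r(2d+q)}\,\|\mathbf N'\|_F+\sqrt{10}\,r(D+1)(\|\boldsymbol\Delta\|_F+\|\mathbf N'\|_F).
$$

Take expectations and use $r^2\le rq$.

*Case (c).* Direct expansion gives

$$
\langle\mathbf x\wedge\mathbf A,\mathbf y\wedge\mathbf A'\rangle=\langle\mathbf x,\mathbf y\rangle\langle\mathbf A,\mathbf A'\rangle-\langle\mathbf A^\top\mathbf y,\mathbf A'^\top\mathbf x\rangle . \tag{9}
$$

In particular $\|\mathbf x\wedge\mathbf A\|\le\|\mathbf x\|\|\mathbf A\|_F$, so (5) defines a test. The map $\mathbf x\otimes\mathbf A\mapsto\mathbf x\wedge\mathbf A$ is $\sqrt2$ times an orthogonal projector.

We first count the stages. The last observation implies

$$
\operatorname{tr}b_j\le2\dim\mathcal Z_j\le2(D+1)\dim\mathcal V_0 .
$$

Passing from $\mathcal V_j$ to $\mathcal V_{j+1}$ thus removes at most $\dim\mathcal V_0/(4L)$ dimensions. It follows that $\dim\mathcal V_{2L}\ge\dim\mathcal V_0/2$. There are at most $L+1$ stages, and their projectors $\mathbf P$ sum to $\mathcal P_{\mathcal X}$.

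We next bound the size of $\mathcal T_j$. Composing with a projector cannot increase a Hilbert–Schmidt norm, so $\mathbf x^\top(\sum\mathbf A_{ik}^\top\mathbf A_{ik})\mathbf x\le b_j(\mathbf x)\le8L(D+1)\|\mathbf x\|^2$ on $\mathcal V_{j+1}$. Since the wedge map has norm at most $\sqrt2$, we have $\|\sum\mathbf A_{ik}\mathbf A_{ik}^\top\|_2\le2$. Also $\sum\|\mathbf A_{ik}\|_2^2\le\sum\|\mathbf P\mathbf 1_{ik}\|_F^2\le dq$. Hence

$$
v(\mathcal T_j)\le\bar v:=8L(D+1)+d+q .
$$

Write $\mathbf N=\mathbf u\mathbf v^\top$ with $\|\mathbf v\|=1$ and $\|\mathbf u\|\le2^{2L}$. Fix a stage and put $\mathbf u_j=\mathcal P_{\mathcal V_j}\mathbf u$. The matrix test of $\mathcal X$ gives $\|\mathbf P\mathbf E\|_2\le\sqrt{d+q}$. There are two possibilities.

Suppose first that $\|\mathbf u_{j+1}\|>\|\mathbf u_j\|/2$ for some $j<2L$. Put $\mathbf x=\mathbf u_{j+1}$, $\mathbf y=\mathbf u_j$ and $\boldsymbol\Delta'=\mathcal P_{\mathcal V_j}\boldsymbol\Delta$. Because $\mathbf y\wedge\mathbf y\mathbf v^\top=\mathbf 0$,

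$$
\mathbf y\wedge\boldsymbol\Delta'=-\mathbf y\wedge\mathcal P_{\mathcal V_j}\mathbf F\in\mathcal Z_j .
$$

Moreover $\langle\mathbf x,\mathbf y\rangle=\|\mathbf x\|^2$ and $\langle\mathbf P\mathbf E,\boldsymbol\Delta'\rangle=\langle\mathbf E,\mathbf P\boldsymbol\Delta\rangle$. By (9),

$$
\begin{aligned}
\|\mathbf x\|^2\langle\mathbf E,\mathbf P\boldsymbol\Delta\rangle
&=\langle\mathcal P_{\mathcal Z_j}(\mathbf x\wedge\mathbf P\mathbf E),\mathbf y\wedge\boldsymbol\Delta'\rangle+\langle(\mathbf P\mathbf E)^\top\mathbf y,\boldsymbol\Delta'^\top\mathbf x\rangle\\
&\le2\sqrt{\bar v}\,\|\mathbf x\|\|\mathbf y\|\|\boldsymbol\Delta\|_F .
\end{aligned}
$$

Thus $\langle\mathbf E,\mathbf P\boldsymbol\Delta\rangle\le4\sqrt{\bar v}\,\|\boldsymbol\Delta\|_F$.

Otherwise the norm halves at every step, so $\|\mathbf P\mathbf N\|_*=\|\mathbf u_{2L}\|\le1$ and $\|\mathbf P\mathbf F\|_F\le\|\boldsymbol\Delta\|_F+1$. The vector test of $\mathbf P\mathcal K$ then gives

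$$
\langle\mathbf E,\mathbf P\boldsymbol\Delta\rangle=\langle\mathbf E,\mathbf P\mathbf N\rangle-\langle\mathbf E,\mathbf P\mathbf F\rangle\le\sqrt{d+q}+\sqrt{D+1}\,(\|\boldsymbol\Delta\|_F+1).
$$

Finally, $\mathcal P^\perp_{\mathcal X}\boldsymbol\Delta\in\mathcal P^\perp_{\mathcal X}\mathcal K$, so this part contributes at most $\sqrt{D+1}\,\|\boldsymbol\Delta\|_F$. Summing over the stages yields $\Psi(\boldsymbol\Delta)\le4(L+2)\sqrt{\bar v}\,(\|\boldsymbol\Delta\|_F+1)$. □

We can now prove Theorem 1. By Lemma A.2, (7) holds with $B'$ a constant multiple of $B$. Iterate Theorem 3, using $V_1\le nq$, $(1+T^{-1})^T\le e$ and $(1-c_0)^T\le e^{-L}$. We obtain

$$
\mathrm E\|\widehat{\mathbf M}-\mathbf M^*\|_F^2\le3\nu\,\mathrm EV_{T+1}\le3\nu e\,(1+\epsilon_*^2+3/c_0).
$$

Since $\lambda^2\lesssim L^4/\pi$, division by $nq$ gives (3). The running time is verified in Appendix B. □

## Appendix B. Details on computation

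Let $\mathcal F_t$ be generated by the signs and the test randomness of rounds $1,\dots,t-1$. The folds are not included. The fit $\mathbf M^{(t)}$ is $\mathcal F_t$-measurable.

**Lemma B.1.** *There are $\mathcal F_t$-measurable weights $\alpha^{(t)}_{ik}\in[1/(3\nu),1]$, $t\le T+1$, with $\alpha^{(t+1)}_{ik}\le(1+T^{-1})\alpha^{(t)}_{ik}$, for which the following holds. Put $\Gamma_{ik}=\alpha^{(t)}_{ik}(\mu^*_{ik}-\mu^{(t)}_{ik})$. Given $\mathcal F_t$, the entries of the matrix $\mathbf R$ in round $t$ are independent, and*

$$
|R_{ik}|\le\frac{KT}{\pi},\qquad\mathrm E(R_{ik}^2\mid\mathcal F_t)\le\frac{4KT^2}{\pi},\qquad|\mathrm E(R_{ik}\mid\mathcal F_t)-\Gamma_{ik}|\le\frac1{nq}.
$$

**Proof.** Fix a history, which fixes all earlier fits. Its likelihood, as a function of the triples $(\tau_{ik},\omega_{ik},y_{ik})$, is a product over entries. The triples are therefore independent given $\mathcal F_t$, and so are the new signs.

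Now fix an entry and drop its indices. Conditions 1 and 2 give $\mathrm E(|y-a|\mid\omega=1)\le3$ for all $a\in[0,1]$. Under the prior law of $(\omega,y)$, a genuine sign is thus nonzero with probability at most $3\pi/K$.

Let $\Lambda_u$ be the ratio of the genuine to the decoy probability of the sign recorded in round $u$, with the genuine probability averaged over that prior law. A decoy is zero with probability at least $1/2$, so $0\le\Lambda_u\le2$. By Bayes' rule,

$$
\Pr(\tau=t\mid\mathcal F_t)=1/Z_t,\qquad Z_t=\sum_{u<t}\Lambda_u+2T-t+1 .
$$

For $t\le T+1$ we have $T\le Z_t\le3T$, and $Z_{t+1}\ge Z_t-1$ for $t\le T$. Hence $\alpha^{(t)}_{ik}=T\pi_{ik}/(\pi Z_t)$ has the stated range and growth.

Given $\tau=t$, all earlier signs of the entry were decoys, so $(\omega,y)$ retains its prior law. It follows that

$$
\mathrm E(R\mid\mathcal F_t)=\alpha^{(t)}\,\mathrm E\{[y-a]_K\mid\omega=1\}\big|_{a=\mu^{(t)}},
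$$

where $[\cdot]_K$ denotes clipping to $[-K,K]$. Clipping changes the mean by at most $3e^{1-K}\le1/(nq)$. The new sign is nonzero with conditional probability at most $4\pi/K$, which gives the second moment bound. □

We use the matrix Bernstein inequality [22, Theorem 1.6] in the following form. Let $\mathbf W_j$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf W_j\|_2\le b$. Suppose that $\sum\mathrm E\mathbf W_j\mathbf W_j^\top$ and $\sum\mathrm E\mathbf W_j^\top\mathbf W_j$ have spectral norm at most $\sigma^2$. Then

$$
\Big\|\sum\mathbf W_j\Big\|_2\le\sqrt{2\sigma^2x}+2bx/3
$$

with probability at least $1-(d_1+d_2)e^{-x}$.

**Lemma B.2.** *Given $\mathcal F_t$ and the tests of round $t$, with probability at least $1-(nq)^{-2}$ the set $\mathcal C_t$ contains the Frobenius unit ball centered at $\boldsymbol\Gamma=(\Gamma_{ik})$.*

**Proof.** Fix a test of size $v$. Since $\sum\|\mathbf A_{ik}\|_2^2\le v^2$, at most $K^2v/\pi$ entries are set to zero in $\mathbf R^{\mathcal T}$. As $|\Gamma_{ik}|\le1$, the conditional mean of $\mathbf R^{\mathcal T}$ is within $1+K\sqrt{v/\pi}$ of $\boldsymbol\Gamma$ in Frobenius norm.

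Apply Bernstein's inequality to the centered retained terms, with $b=2T\sqrt{v/\pi}$, $\sigma^2=4KT^2v/\pi$ and $x=K$. Adding the bias gives

$$
\|\mathcal T(\mathbf R^{\mathcal T}-\boldsymbol\Gamma)\|_2\le5KT\sqrt{v/\pi}\le\lambda\sqrt v-1 .
$$

The number of tests is at most $(L+1)(q+2L+2)+2(n\wedge q)+2\le2^{6L}$, and each has $d_1+d_2\le2^{3L}$. The total failure probability is at most $2^{9L}e^{-10L}\le(nq)^{-2}$. The claim follows because tests are contractions. □

**Running time.** We count real arithmetic operations, with eigendecompositions and evaluations of the links treated as standard routines. The tests are built by linear algebra in dimension at most $n^2q$. A violated constraint of $\mathcal C_t$ yields a separating hyperplane through a leading pair of singular vectors.

On the event of Lemma B.2, $\mathcal C_t$ contains a unit ball and lies in a ball of radius $2\sqrt{nq}$. The ellipsoid method [11] then finds, in polynomially many steps, a feasible point whose squared norm is within $1/(4nq)$ of the minimum. By strong convexity, this point is within $1/(2\sqrt{nq})$ of the minimizer. We always stop after that many steps. The proof below allows for this error.

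**Proof of Theorem 3.** Condition on $\mathcal F_t$. Write

$$
\epsilon=\|\mathbf M^*-\mathbf M^{(t)}\|_F,\qquad A=\|\mathbf M^\circ-\mathbf M^*\|_F,\qquad V'=\sum\alpha^{(t)}_{ik}(\mu^*_{ik}-\mu^{(t+1)}_{ik})^2 .
$$

On the event of Lemma B.2 we have $\boldsymbol\Gamma\in\mathcal C_t$, so the exact minimizer satisfies $\langle\mathbf G,\boldsymbol\Gamma\rangle\ge\|\mathbf G\|_F^2$. Clipping cannot increase any error, and the optimization error changes $V'$ by at most one. Hence

$$
V'\le V_t-2\langle\mathbf G,\boldsymbol\Gamma\rangle+\|\mathbf G\|_F^2+1\le V_t-\|\mathbf G\|_F^2+1 . \tag{10}
$$

Outside that event, $V'\le nq$.

By Condition 1, the entries of $\boldsymbol\Delta=g(\mathbf M^\circ)-g(\mathbf M^{(t)})$ are $a_{ik}(\mu^\circ_{ik}-\mu^{(t)}_{ik})$ with $a_{ik}\in[1/\kappa,1]$. Consequently

$$
\|\boldsymbol\Delta\|_F\le\epsilon+A,\qquad\langle\boldsymbol\Gamma,\boldsymbol\Delta\rangle\ge\epsilon^2/\chi-\epsilon A .
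$$

Suppose that $\epsilon\ge\epsilon_*$. Then $\epsilon\ge1$, $\|\boldsymbol\Delta\|_F\le2\epsilon$ and $\epsilon A\le\epsilon^2/(4\chi)$. By (7) and Markov's inequality, with probability at least $1/2$,

$$
2\lambda\Psi(\boldsymbol\Delta)\le12\lambda\sqrt{B'}\,\epsilon\le\epsilon^2/(4\chi).
$$

When $\boldsymbol\Gamma$ and $\mathbf G$ both lie in $\mathcal C_t$, the matrix $(\boldsymbol\Gamma-\mathbf G)/(2\lambda)$ satisfies the constraints in (6). On the intersection of the two events,

$$
\langle\mathbf G,\boldsymbol\Delta\rangle\ge\langle\boldsymbol\Gamma,\boldsymbol\Delta\rangle-2\lambda\Psi(\boldsymbol\Delta)\ge\epsilon^2/(2\chi).
$$

Thus $\|\mathbf G\|_F^2\ge\epsilon^2/(16\chi^2)\ge2c_0V_t$ with probability at least $1/2-(nq)^{-2}$. Together with (10), this gives $\mathrm E(V'\mid\mathcal F_t)\le(1-c_0)V_t+3$.

If instead $\epsilon<\epsilon_*$, then $V_t<\epsilon_*^2$, and (10) gives

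$$
\mathrm E(V'\mid\mathcal F_t)\le V_t+2\le(1-c_0)V_t+c_0\epsilon_*^2+2 .
$$

The result follows from $V_{t+1}\le(1+T^{-1})V'$. □

## Appendix C. Proof of Theorem 2

(a) Take $\mathbf O=\mathbf 0$, and let the observation indicators be independent of the outcomes. Suppose that the cells are partitioned into $b$ blocks of at most $4nq/b$ cells each. Suppose also that the model contains every matrix that is constant on blocks with values $1/2\pm\delta$, where $\delta=\min(1,\sqrt{b/s})/8$.

Changing one block changes the law of the data by a Kullback–Leibler divergence of at most $18\delta^2\cdot4s/b\le9/8$. The two values of a block are therefore confused with probability bounded away from zero. Summing over blocks, as in Assouad's lemma, bounds the normalized risk from below by a constant times $\delta^2$.

Let the columns of $\mathbf X$ be the indicators of $d$ nearly equal groups of subjects. We use three partitions.

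- Crossing these groups with $r$ nearly equal groups of outcomes gives $b=rd$.
- Merging the subject groups evenly into $r$ unions, and crossing these with single outcomes, gives $b=rq$.
- Letting $\mathcal H$ be spanned by the indicators of $D$ nearly equal blocks gives $b=D$.

In the first two cases the matrices have the form $\mathbf{XC}$ with rank at most $r$, and in the third $\mathbf C=\mathbf 0$. If $D=q(p_z+p_w)$, choose the last blocks to be $p_z+p_w$ subject groups crossed with single outcomes. The largest of the three bounds proves the claim.

(b) Let $\mathbf S=(s_{ik})$ be an $n\times n$ Hadamard matrix, so that $s_{ik}=\pm1$ and $\|\mathbf S\|_2=\sqrt n$. Put $a=n^{-1/4}$ and take

$$
o_{ik}=1/2,\qquad w_{ik}=1-as_{ik},\qquad\gamma_k=-1,\qquad\mathbf C=\mathbf 1\mathbf 1^\top .
$$

The means $1/2+as_{ik}$ lie in $[0,1]$ for $n\ge16$, and standard normal errors satisfy Condition 2. Subtract the offsets, so that $\mathbf M^*=a\mathbf S$ and $\mathbf Y=\mathbf M^*+\mathbf E$.

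Let $\mathcal S=\{\mathbf S\operatorname{diag}(\boldsymbol\gamma):\boldsymbol\gamma\in\mathbb R^n\}$. With probability tending to one,

$$
0.9n\le\|\mathbf E\|_F\le1.1n,\qquad\|\mathcal P_{\mathcal S}\mathbf E\|_F\le2\sqrt n .
$$

On this event, suppose that some minimizer $\widehat{\mathbf M}=\widehat{\mathbf H}+\widehat{\mathbf C}$ has $\|\widehat{\mathbf M}-\mathbf M^*\|_F\le an/10$. We derive a contradiction for large $n$.

The optimality conditions for the residual $\widehat{\mathbf R}=\mathbf Y-\widehat{\mathbf M}$ are

$$
\widehat{\mathbf R}\perp\mathcal H,\qquad\|\widehat{\mathbf R}\|_2\le\zeta,\qquad\langle\widehat{\mathbf R},\widehat{\mathbf C}\rangle=\zeta\|\widehat{\mathbf C}\|_* .
$$

We have $0.8n\le\|\widehat{\mathbf R}\|_F\le1.2n$, so $\zeta\ge0.8\sqrt n$. Also $\|\mathcal P_{\mathcal S}\widehat{\mathbf R}\|_F\le2\sqrt n+an/10$.

Write $\widehat{\mathbf H}=\mathbf 1\widehat{\boldsymbol\gamma}^\top-a\mathbf S\operatorname{diag}(\widehat{\boldsymbol\gamma})$ and $t=\sqrt n\,\|\widehat{\boldsymbol\gamma}\|$. Put

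$$
\mathbf C'=\widehat{\mathbf C}+\mathbf 1\widehat{\boldsymbol\gamma}^\top=\widehat{\mathbf M}+a\mathbf S\operatorname{diag}(\widehat{\boldsymbol\gamma}),
$$

so that $\|\mathbf C'\|_F\le1.1an+at$. Remove from $\mathbf C'$ its part orthogonal to $\mathbf 1$ on the left and to $\widehat{\boldsymbol\gamma}$ on the right. What remains has rank at most two, and hence nuclear norm at most $\sqrt2\|\mathbf C'\|_F$. Additivity of the nuclear norm over orthogonal blocks gives $\|\widehat{\mathbf C}\|_*\ge\|\mathbf C'\|_*+t-3\|\mathbf C'\|_F$.

The optimality conditions now yield

$$
\zeta(t-3\|\mathbf C'\|_F)\le\langle\widehat{\mathbf R},\widehat{\mathbf C}-\mathbf C'\rangle=-a\langle\widehat{\mathbf R},\mathbf S\operatorname{diag}(\widehat{\boldsymbol\gamma})\rangle\le t\sqrt n\,(2a+0.1).
$$

Dividing by $\zeta$ shows that $t\le4an$ for large $n$. Hence

$$
\langle\mathbf S,\widehat{\mathbf C}\rangle=\langle\mathbf S,\widehat{\mathbf M}\rangle-\langle\mathbf S,\widehat{\mathbf H}\rangle\ge0.9an^2-\sqrt n\,t-ant=\{0.9-o(1)\}an^2 .
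$$

Since $\|\widehat{\mathbf C}\|_*\ge\langle\mathbf S,\widehat{\mathbf C}\rangle/\sqrt n$, we get $\zeta\|\widehat{\mathbf C}\|_*\ge\{0.72-o(1)\}an^2$. On the other hand,

$$
\zeta\|\widehat{\mathbf C}\|_*=\langle\widehat{\mathbf R},\widehat{\mathbf M}\rangle\le an\,(2\sqrt n+an/10)+1.2n\cdot an/10=\{0.12+o(1)\}an^2 .
$$

These two bounds are incompatible for large $n$. □
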